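\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Mp}{M_{\perp}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vzero}{\boldsymbol{0}}

\title{Recovering the limiting condition number of\\
preconditioned LASSO KKT systems via diagonal scaling}
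\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kuang, Rao, Montoison, Pacaud and
Anitescu on the limiting condition number of the preconditioned
Karush-Kuhn-Tucker (KKT) matrices in an interior point method (IPM) for
$\ell_1$-regularized least squares. In the slack coordinates, one diagonal
scaling makes the preconditioner converge to the identity and the KKT matrix
converge to a block-diagonal matrix, whose spectrum can be read off. The only
information needed about the iterates comes from two inner products. The proof
uses no constraint qualification, second-order condition, local error bound or
formula for the inverse of the preconditioner.
\end{abstract}

\section{Introduction}

A sparse discrete Fourier transform can be estimated from a noisy signal with
missing samples by solving a LASSO problem. Kuang et al.~\cite{KRMPA} solve very
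large instances with a primal-dual IPM, computing the Newton steps by
preconditioned conjugate gradients. Their preconditioner $P$ keeps the barrier
part of the KKT matrix $K$ and replaces the Gram matrix of the data by the
identity. Preconditioners of this kind were used earlier by Kim et
al.~\cite{Kim} and by Fountoulakis, Gondzio and Zhlobich~\cite{FGZ}, the latter
with eigenvalue bounds under a restricted isometry property (RIP). The main
theorem of Kuang et al.\ \cite[Proposition~3.12]{KRMPA} needs no RIP. It says
that, under strict complementarity, the condition number of $P^{-1}K$ has a
limit determined by the columns in the support of the solution.

The proof in \cite{KRMPA}, the only one we know, has two stages. The first
verifies a constraint qualification and a second-order sufficient condition in
order to apply a lemma of Wright \cite[Lemma~3.2]{Wright}. That lemma concerns
iterates already close to the solution, and rests on a local error bound for
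nonlinear programs. The second stage inverts $P$ by blocks, computes the four
blocks of $P^{-1}K$, and takes limits separately on the positive, negative and
zero components of the solution.

We replace the first stage by two inequalities and the second by a change of
basis. The tools are classical. Up to a factor of two, the slacks are the split
variables of \cite{FNW,FGZ}. Pairing an iterate with a strictly complementary
solution is the argument of G\"uler and Ye~\cite{GY}, and it is also the last
step in the proof of Wright's lemma. The change of basis is Jacobi scaling, for
which see~\cite{vdS}. A spectrum made of unit eigenvalues and those of a reduced
Hessian is familiar from constraint preconditioning~\cite{KGW}, which Forsgren,
Gill and Griffin~\cite{FGG} studied for interior methods.

\section*{Contributions}
\begin{itemize}
\item \textbf{Short proof}: The theorem follows from one proposition and one
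scaling. The only outside fact used, beyond matrix algebra, is the continuity of
eigenvalues.
\item \textbf{Fewer hypotheses}: The limit of the whole spectrum is obtained with
no rank condition and without assuming that the iterates are near a solution.
\item \textbf{Range of the uniform bound}: In \cite{KRMPA} the condition number
is also said to be bounded on the entire neighborhood of the central path. Taken
literally this is false, because the neighborhood is unbounded
(Remark~\ref{r:range}). We prove it on every part of the neighborhood where the
slacks are bounded, which covers every sequence of iterates whose duality
measure tends to zero.
\end{itemize}

\section*{Summary}
After the notations of \S\ref{s:not}, we set up the problem and prove the
theorem in \S\ref{s:form}. The two steps of the proof are
Proposition~\ref{p:weights} and Theorem~\ref{t:main}. We conclude in
\S\ref{s:concl}.

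\section{Notations}\label{s:not}
Vectors are bold, $(\boldsymbol{u},\boldsymbol{v})$ stacks two column vectors,
and $\ve$ has all entries equal to one. Vector inequalities are componentwise,
and $\|\cdot\|$ is the Euclidean norm or the operator norm it induces. We write
$\diag(A,B)$ for a block-diagonal matrix and $\preceq$ for the semidefinite
order. If the eigenvalues of $A$ are real and positive, its spectral condition
number is $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$.

\section{Problem formulation}\label{s:form}
Fix $\Mp\in\mathbb{R}^{m\times n}$, $\vb\in\mathbb{R}^m$ and $\lambda>0$, and put
$G=\Mp^\top\Mp$. In \cite{KRMPA}, $\Mp$ consists of the observed rows of a real
orthogonal Fourier matrix; here it is arbitrary. With
$\vbeta,\vz\in\mathbb{R}^n$ and slacks $\vs=(\vs_1,\vs_2)\in\mathbb{R}^{2n}$, the
minimization of $\frac12\|\vb-\Mp\vbeta\|^2+\lambda\|\vbeta\|_1$ takes the form
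\begin{equation}\label{e:qp}
\begin{aligned}
\min_{\vbeta,\vz,\vs}\quad&\tfrac12\|\vb-\Mp\vbeta\|^2+\lambda\ve^\top\vz\\
\text{subject to}\quad&\vg:=(\vz+\vbeta,\ \vz-\vbeta)-\vs=\vzero,\qquad
\vs\ge\vzero .
\end{aligned}
\end{equation}

\subsection{Karush-Kuhn-Tucker stationary conditions}
The Lagrangian
$L=\frac12\|\vb-\Mp\vbeta\|^2+\lambda\ve^\top\vz-\vy^\top\vg-\vnu^\top\vs$ has
primal gradient $\nabla L$ with blocks
\[
\nabla_{\beta}L=\Mp^\top(\Mp\vbeta-\vb)-\vy_1+\vy_2,\qquad
\nabla_{z}L=\lambda\ve-\vy_1-\vy_2,\qquad
\nabla_{s}L=\vy-\vnu .
\]
The KKT conditions are $\nabla L=\vzero$, $\vg=\vzero$, $(\vs,\vnu)\ge\vzero$ and
$\vs^\top\vnu=0$.

\begin{assumption}[Strict complementarity]\label{a:scs}
There is a KKT point
$(\vbeta^\star,\vz^\star,\vs^\star,\vy^\star,\vnu^\star)$ with
$\vs^\star+\vnu^\star>\vzero$.
\end{assumption}

Fix such a point. Let $\cA$ be the support of $\vbeta^\star$, let $\ell=|\cA|$,
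and let $N_\cA$ consist of the columns of $\Mp$ indexed by $\cA$. The smallest
and largest eigenvalues of
\[
Q^\star=N_\cA^\top N_\cA
\]
are denoted by $\lambda_1$ and $\lambda_\ell$. Both are taken to be $1$ if
$\ell=0$.

Put $E=\frac12\begin{bmatrix}I&-I\end{bmatrix}\in\mathbb{R}^{n\times2n}$ and
$\cB=\{j: s_j^\star=0\}$. Since $\vnu_1^\star+\vnu_2^\star=\lambda\ve>\vzero$, at
least one of $s^\star_{1,i}$, $s^\star_{2,i}$ vanishes for each $i$. Their
difference is $2\beta_i^\star$, so exactly one is positive if $i\in\cA$, and
neither is otherwise. Hence the columns of $2E$ with index outside $\cB$ are, up
to sign and order, the coordinate vectors indexed by $\cA$. They form an
$n\times\ell$ matrix $U$ such that
\begin{equation}\label{e:U}
U^\top U=I_\ell\qquad\text{and}\qquad U^\top GU\ \text{is similar to}\ Q^\star .
\end{equation}

\subsection{Primal-dual interior-point method}
At a point with $(\vs,\vnu)>\vzero$, the duality measure and the barrier weights
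are
\[
\mu=\frac{\vs^\top\vnu}{2n},\qquad \sigma_j=\frac{\nu_j}{s_j}\quad(1\le j\le 2n).
\]

\begin{definition}[Centrality conditions]
Given $C>0$ and $\gamma\in(0,1)$, let $\Omega$ be the set of points
$(\vbeta,\vz,\vs,\vy,\vnu)$ such that
\begin{equation}\label{e:central}
\|\nabla L\|,\ \|\vg_1\|,\ \|\vg_2\|\le C\mu,\qquad(\vs,\vnu)>\vzero,\qquad
s_j\nu_j\ge\gamma\mu\quad\text{for all }j .
\end{equation}
\end{definition}

This is the neighborhood of \cite[Definition~3.5]{KRMPA}.\footnote{The two slacks
are interchanged in the display of that definition. We follow the constraints of
\eqref{e:qp}, as do the KKT conditions and the central path in \cite{KRMPA}.}
A limit ``as $\mu\to0$'' is taken along an arbitrary sequence in $\Omega$ whose
duality measure tends to zero. Equivalently, it is uniform over $\Omega$.

Only one consequence of the residual bounds is needed. Put $F=\Mp E$ and define
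$\vr$ by
\begin{equation}\label{e:lcp}
\vnu=F^\top(F\vs-\vb)+\tfrac{\lambda}{2}\ve+\vr .
\end{equation}
Substituting $\vbeta=E(\vs+\vg)$ in $\nabla_\beta L$ gives
\[
\vr=F^\top F\vg-E^\top\nabla_\beta L-\tfrac12(\nabla_zL,\nabla_zL)-\nabla_sL .
\]
Thus $\vr=\vzero$ at a KKT point, and $\|\vr\|_\infty\le c\mu$ on $\Omega$, where
$c>0$ depends only on $C$ and $\Mp$. Set $\mu_0=\lambda/(4c)$.

\begin{proposition}\label{p:weights}
The slacks are bounded on $\Omega\cap\{\mu\le\mu_0\}$. Under
Assumption~\ref{a:scs}, as $\mu\to0$,
\[
\sigma_j\to0\quad\text{for }j\notin\cB,\qquad
\sigma_j\to\infty\quad\text{for }j\in\cB .
\]
\end{proposition}

\begin{proof}
Let $\mu\le\mu_0$, so that $\|\vr\|_\infty\le\lambda/4$. The inner product of
\eqref{e:lcp} with $\vs$ is
\[
2n\mu=\|F\vs-\tfrac12\vb\|^2-\tfrac14\|\vb\|^2
+(\tfrac\lambda2\ve+\vr)^\top\vs
\ \ge\ \tfrac\lambda4\|\vs\|_1-\tfrac14\|\vb\|^2,
\]
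so $\vs$ is bounded. Next, \eqref{e:lcp} gives
$\vnu-\vnu^\star=F^\top F(\vs-\vs^\star)+\vr$. Take the inner product with
$\vs-\vs^\star$ and use $(\vs^\star)^\top\vnu^\star=0$:
\[
\vs^\top\vnu^\star+\vnu^\top\vs^\star
=2n\mu-\|F(\vs-\vs^\star)\|^2-\vr^\top(\vs-\vs^\star)\ \le\ a\mu ,
\]
where $a$ is a constant because $\vs$ is bounded. Every term on the left is
nonnegative, so $\nu_js_j^\star\le a\mu$ and $s_j\nu_j^\star\le a\mu$ for all
$j$. Now $s_j^\star>0$ for $j\notin\cB$, and $\nu_j^\star>0$ for $j\in\cB$.
With $s_j\nu_j\ge\gamma\mu$ we obtain
\[
\sigma_j=\frac{\nu_j^2}{s_j\nu_j}\le\frac{a^2\mu}{\gamma\,(s_j^\star)^2}
\quad(j\notin\cB),\qquad
\sigma_j=\frac{s_j\nu_j}{s_j^2}\ge\frac{\gamma\,(\nu_j^\star)^2}{a^2\mu}
\quad(j\in\cB).\qedhere
\]
\end{proof}

\subsection{KKT linear systems}
Let $\Sigma=\diag(\sigma_1,\dots,\sigma_{2n})=\diag(\Sigma_1,\Sigma_2)$, with
blocks of order $n$. The condensed KKT matrix and the preconditioner of
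\cite{KRMPA} are
\[
K=\begin{bmatrix}G+\Sigma_1+\Sigma_2&\Sigma_1-\Sigma_2\\
\Sigma_1-\Sigma_2&\Sigma_1+\Sigma_2\end{bmatrix},\qquad
P=\begin{bmatrix}I+\Sigma_1+\Sigma_2&\Sigma_1-\Sigma_2\\
\Sigma_1-\Sigma_2&\Sigma_1+\Sigma_2\end{bmatrix}.
\]
The invertible matrix
$J=\left[\begin{smallmatrix}I&I\\-I&I\end{smallmatrix}\right]$ sends
$(\vbeta,\vz)$ to the slack coordinates $(\vz+\vbeta,\vz-\vbeta)$. Since
$EJ=\begin{bmatrix}I&0\end{bmatrix}$,
\begin{equation}\label{e:KP}
K=J^\top(\Sigma+E^\top GE)J,\qquad P=J^\top(\Sigma+E^\top E)J .
\end{equation}
Both matrices are positive definite, so the eigenvalues of $P^{-1}K$ are real
and positive.

\subsection{Spectrum of the preconditioned matrix}
The diagonal of $\Sigma+E^\top E$ is $\Sigma+\frac14I$. Scaling it to the
identity proves the theorem.

\begin{theorem}\label{t:main}
Let Assumption~\ref{a:scs} hold.
\begin{enumerate}
\item[\textup{(i)}] As $\mu\to0$, the eigenvalues of $P^{-1}K$ converge, with
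multiplicities, to those of $\diag(Q^\star,I_{2n-\ell})$. Consequently
\begin{equation}\label{e:limit}
\lim_{\mu\to0}\kappa(P^{-1}K)=\frac{\max\{1,\lambda_\ell\}}{\min\{1,\lambda_1\}},
\end{equation}
which is finite if $N_\cA$ has full column rank and is $+\infty$ otherwise.
\item[\textup{(ii)}] If $N_\cA$ has full column rank, then $\kappa(P^{-1}K)$ is
bounded on every subset of $\Omega$ on which $\vs$ is bounded. In particular, it
is bounded on $\Omega\cap\{\mu\le\mu_0\}$ and along every sequence in $\Omega$
with $\mu\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $D=(\Sigma+\frac14I)^{-1/2}$, and list the slack indices outside $\cB$
first. By Proposition~\ref{p:weights}, $D\to\diag(2I_\ell,0)$. Hence
\[
D\Sigma D=I-\tfrac14D^2\to\diag(0,I_{2n-\ell}),\qquad
ED\to\begin{bmatrix}U&0\end{bmatrix}.
\]
With $X=J^{-1}D$, equations \eqref{e:KP} and \eqref{e:U} give
\[
X^\top KX\to\diag(U^\top GU,\,I_{2n-\ell}),\qquad
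X^\top PX\to\diag(U^\top U,\,I_{2n-\ell})=I .
\]
Therefore
\[
X^{-1}(P^{-1}K)X=(X^\top PX)^{-1}(X^\top KX)\to\diag(U^\top GU,\,I_{2n-\ell}).
\]
The eigenvalues of a matrix depend continuously on its entries, so \eqref{e:U}
yields the limiting spectrum. It contains $1$ because $\ell<2n$, and
\eqref{e:limit} follows.

(ii) By (i), the condition number is bounded on $\Omega\cap\{\mu\le\mu_1\}$ for
some $\mu_1>0$. At a point of $\Omega$ with $\mu>\mu_1$ and
$\|\vs\|_\infty\le R$, we have
$\sigma_j=s_j\nu_j/s_j^2\ge\delta:=\gamma\mu_1/R^2$. Put
$t=1+\max\{1,\|G\|\}/\delta$. By \eqref{e:KP} and $\|E\|\le1$, both $K$ and $P$
lie between $J^\top\Sigma J$ and $tJ^\top\Sigma J$ in the semidefinite order.
Thus $t^{-1}P\preceq K\preceq tP$, and $\kappa(P^{-1}K)\le t^2$. The two special
cases have bounded slacks by Proposition~\ref{p:weights}.
\end{proof}

\begin{remark}
The rank hypothesis is called ``full row rank'' in \cite{KRMPA}, but it is used
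there to make $Q^\star$ positive definite, which is full column rank. Part (i)
has no rank hypothesis, so it gives \eqref{e:limit} under either reading. In the
Fourier setting the rows of $\Mp$ are orthonormal, so $\lambda_\ell\le1$ and the
limit equals $1/\lambda_1$.
\end{remark}

\begin{remark}\label{r:range}
Part (ii) cannot be extended to all of $\Omega$ when $G$ is singular, as it is
whenever a sample is missing. Fix $\mu$ with
$C\mu\ge\|\Mp^\top\vb\|+\lambda\sqrt n$. For $\tau\ge2\mu/\lambda$, take
\[
\vbeta=\vzero,\qquad\vz=\vs_1=\vs_2=\tau\ve,\qquad\vy=\vnu=(\mu/\tau)\ve .
\]
Then $\vg=\vzero$, every $s_j\nu_j$ equals $\mu$, and
$\nabla L=(-\Mp^\top\vb,\ (\lambda-2\mu/\tau)\ve,\ \vzero)$, so the point lies in
$\Omega$. With $\varepsilon=2\mu/\tau^2$,
\[
P^{-1}K=\diag\Big(\frac{G+\varepsilon I}{1+\varepsilon},\ I\Big),
\qquad\text{so}\qquad
\kappa(P^{-1}K)\ge1+\frac1\varepsilon\to\infty\quad\text{as }\tau\to\infty .
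\]
The last sentence of \cite[Proposition~3.12]{KRMPA} therefore needs a restriction
such as the one in (ii). The conclusion drawn from it in that paper, boundedness
along the interior-point iterations, is contained in (ii).
\end{remark}

\begin{remark}
If the identity in the upper left block of $P$ is replaced by a fixed positive
definite matrix $H$, the proof of (i) gives $X^\top PX\to\diag(U^\top HU,I)$. The
limiting eigenvalues are then those of $(U^\top HU)^{-1}U^\top GU$, together with
$2n-\ell$ ones. For the choice $H=\rho I$ made in \cite{FGZ}, this replaces
$Q^\star$ by $Q^\star/\rho$. The estimates of \cite{FGZ} are complementary to
ours: they assume RIP and give explicit bounds at each iterate.
\end{remark}

\section{Conclusions and perspectives}\label{s:concl}
The limit \eqref{e:limit} depends only on the fact that the barrier weights tend
to zero on the positive slacks of the solution and to infinity on the others.
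Their rates play no part. After scaling, a large weight contributes the same unit
entry to $K$ and $P$, while the small weights leave the Gram matrix of the
support. The rank condition serves only to make the limit finite. For another
choice of neighborhood, the limit therefore holds as soon as the weights separate
as in Proposition~\ref{p:weights}.

\begin{thebibliography}{9}

\bibitem{FNW}
{\sc M.~A.~T. Figueiredo, R.~D. Nowak, and S.~J. Wright}, {\em Gradient
projection for sparse reconstruction: Application to compressed sensing and other
inverse problems}, IEEE J. Sel. Top. Signal Process., 1 (2007), pp.~586--597.

\bibitem{FGG}
{\sc A.~Forsgren, P.~E. Gill, and J.~D. Griffin}, {\em Iterative solution of
augmented systems arising in interior methods}, SIAM J. Optim., 18 (2007),
pp.~666--690.

\bibitem{FGZ}
{\sc K.~Fountoulakis, J.~Gondzio, and P.~Zhlobich}, {\em Matrix-free interior
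point method for compressed sensing problems}, Math. Program. Comput., 6 (2014),
pp.~1--31.

\bibitem{GY}
{\sc O.~G\"uler and Y.~Ye}, {\em Convergence behavior of interior-point
algorithms}, Math. Program., 60 (1993), pp.~215--228.

\bibitem{KGW}
{\sc C.~Keller, N.~I.~M. Gould, and A.~J. Wathen}, {\em Constraint
preconditioning for indefinite linear systems}, SIAM J. Matrix Anal. Appl., 21
(2000), pp.~1300--1317.

\bibitem{Kim}
{\sc S.-J. Kim, K.~Koh, M.~Lustig, S.~Boyd, and D.~Gorinevsky}, {\em An
interior-point method for large-scale $\ell_1$-regularized least squares}, IEEE
J. Sel. Top. Signal Process., 1 (2007), pp.~606--617.

\bibitem{KRMPA}
{\sc W.~Kuang, V.~Rao, A.~Montoison, F.~Pacaud, and M.~Anitescu}, {\em Recovering
sparse DFT from missing signals via interior point method on GPU},
arXiv:2502.04217, 2025.

\bibitem{vdS}
{\sc A.~van der Sluis}, {\em Condition numbers and equilibration of matrices},
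Numer. Math., 14 (1969), pp.~14--23.

\bibitem{Wright}
{\sc S.~J. Wright}, {\em Effects of finite-precision arithmetic on interior-point
methods for nonlinear programming}, SIAM J. Optim., 12 (2001), pp.~36--78.

\end{thebibliography}
\end{document}
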